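\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,mathtools,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\N}{N}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\dd}{\mathrm{d}}

\title{Unbiased estimation of the leave-one-out cross-validation variance characterises the Bayesian normal model with fixed variance among continuous exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sampling variance of a leave-one-out cross-validation (LOO-CV) score is the usual measure of its uncertainty. \citet{sivula2022} found an unbiased estimator of this variance for the log score of a normal model with fixed variance and a normal prior, and asked how far their approach extends. We show that their example is essentially the only one among smooth exponential families for continuous data, whatever the prior. At any single sample size $n>6q$, where $q$ is the dimension of the sufficient statistic, an unbiased estimator exists if and only if the model reduces to a multivariate normal location model with a normal prior. For $q=1$ this holds at every $n\ge4$. For the normal models four observations suffice, whereas every other model requires at least $2n-6q$. We also show that, among all Bayesian models with a positive and bounded likelihood, parametric or not, the normal models are the only ones for which the required number of observations stays bounded in $n$. Further non-existence results cover count models, binary regression and the Student-$t$ model.
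\end{abstract}

\section{Introduction}

Bayesian models are routinely assessed and compared by leave-one-out cross-validation (LOO-CV), and the score is normally reported with a standard error \citep{vehtari2017}. The customary standard error ignores the dependence between the pointwise terms and can be poorly calibrated \citep{sivula2020}. \citet{bengio2004} proved that no variance estimator based on the held-out losses is universally unbiased. More recently, \citet[Theorem~D.3]{luo2026} used the degree of a polynomial to rule out a universal unbiased estimator of the cross-fold term in the mean squared error. Such results do not decide the question for a given model. On the positive side, \citet{fuchs2013} and \citet{wang2014} obtain unbiased variance estimators when the training sets contain less than half of the data, which excludes LOO-CV. \citet{oconnell2026} expand the variance exactly in interactions between observations, and note that the expansion stops at pairs for the sample mean under squared error.

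The closest earlier result is Proposition~2.3 of \citet{sivula2022}. For the univariate normal model with fixed variance and a normal prior, it gives an unbiased estimator of the variance of the LOO-CV log score at every $n\ge4$, without assuming that the model is correct. The authors expected problem-specific estimators, exact or approximate, to be available for more complex models, and left this for future research.

We turn their example into a characterisation. An exactly unbiased estimator exists for every model that reduces to a multivariate normal location model with a normal prior. Within smooth exponential families for continuous data, and beyond a small explicit sample size, it exists for no other likelihood and no other prior. In particular, it is lost if the variance is unknown, if a random covariate is added, or if the prior is not normal. Almost a full second data set is then needed. A second characterisation, in terms of the number of observations needed, holds without any exponential family structure.

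Several of our tools are classical. The link between unbiased estimation and polynomial degree is due to \citet{halmos1946}, and the variance formula for U-statistics to \citet{hoeffding1948}. Deducing normality from finite differences and the theorem of \citet{marcinkiewicz1939} is a standard method in characterisation problems \citep{kagan1973}. So is the fact that finite-dimensional spaces of translates consist of exponential polynomials \citep{anselone1964}. The main new work is in Lemmas~\ref{lem:exp} and~\ref{lem:all}, which solve the functional equations that LOO-CV produces.

Section~\ref{sec:setting} defines the estimation problem. Section~\ref{sec:main} states four lemmas and derives the main result, Proposition~\ref{prop:main}. Section~\ref{sec:examples} treats familiar models, and Section~\ref{sec:discussion} discusses the consequences and what remains open. The lemmas are proved in the Appendix.

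\subsection{Problem setting}\label{sec:setting}

A model $M$ consists of a proper prior $\pi$ and jointly measurable densities $p(y\mid\theta)>0$ with respect to a $\sigma$-finite measure on a sample space $\Y$. We assume that the marginal likelihoods
\[
m_n(y_1,\dots,y_n)=\int\prod_{i=1}^n p(y_i\mid\theta)\,\pi(\dd\theta),\qquad m_0=1,
\]
are finite. The LOO-CV estimate of the expected log pointwise predictive density (elpd) is
\begin{equation}\label{eq:loo}
L_n=\sum_{i=1}^n\log p_M(y_i\mid y_{-i})
=n\log m_n(y)-\sum_{i=1}^n\log m_{n-1}(y_{-i}).
\end{equation}
The observations are independent draws from an unknown distribution $P$, which need not belong to the model. The target is $V_n(P)=\Var_P(L_n)$.

Let $N_n$ be the smallest $N$ for which some function $\widehat V$ of $N$ observations satisfies
\begin{equation}\label{eq:unbiased}
\E_P\widehat V(y_1,\dots,y_N)=V_n(P)\quad\text{for all finitely supported }P.
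\end{equation}
The function may depend on the model and on $n$ in any way. We say that \emph{an unbiased estimator exists} if $N_n\le n$. Two independent data sets always suffice, so $N_n\le2n$. Asking only for finitely supported $P$ makes the negative results stronger. The estimator we construct is unbiased under a moment condition.

In a regression with random covariates, an observation is a covariate--response pair. Multiplying the likelihood by a fixed positive covariate density puts the model in the above form. This adds to $L_n$ only a sum of functions of single observations, which does not affect our lower bounds.

\section{Models with an unbiased variance estimator}\label{sec:main}

We say that $M$ is of \emph{normal type} if there are an integer $J\ge0$, measurable maps $z(y),\xi(\theta)\in\R^J$ and $h(y)>0$, and a positive definite matrix $\Lambda$ such that, for every $y$ and $\pi$-almost every $\theta$,
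\begin{equation}\label{eq:normal}
p(y\mid\theta)=h(y)\exp\bigl(\xi\cdot z(y)-\tfrac12\xi^\top\Lambda\xi\bigr),
\qquad \xi\sim\N(0,I_J)\text{ under }\pi.
\end{equation}
Integrating over $y$ identifies the Laplace transform of $z$ under $h$, and shows that $z(y)\mid\theta\sim\N(\Lambda\xi,\Lambda)$. Thus a sufficient statistic follows a normal location model with fixed covariance and a normal prior. The case $J=0$ is a model that learns nothing from the data. The model $y\mid\theta\sim\N(\theta,\sigma_{\rm m}^2)$, $\theta\sim\N(0,\sigma_0^2)$ of \citet{sivula2022} has $\xi=\theta/\sigma_0$, $z=\sigma_0y/\sigma_{\rm m}^2$ and $\Lambda=\sigma_0^2/\sigma_{\rm m}^2$.

For the converse statements we use one of two assumptions.
\begin{itemize}
\item[(E)] The space $\Y$ is a connected open subset of a Euclidean space, with Lebesgue measure, and
\[
p(y\mid\theta)=h(y)\exp\bigl(\theta\cdot T(y)-\psi(\theta)\bigr),
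\]
where $T:\Y\to\R^q$ is continuously differentiable and its image lies in no affine hyperplane. The prior is any probability measure on $\{\psi<\infty\}$.
\item[(B)] For every $y\in\Y$, $\sup_\theta p(y\mid\theta)<\infty$.
\end{itemize}
The prior in (E) may be singular, so curved exponential families are included. Under (E), let $k$ be the smallest integer for which the Jacobian of
\[
\Gamma(x_1,\dots,x_k)=T(x_1)+\dots+T(x_k)
\]
has rank $q$ at some point of $\Y^k$. The directional derivatives of $T$ span $\R^q$, since otherwise some nonzero linear function of $T$ would be constant. Hence $k\le q$.

The \emph{order} of a function on $\Y^n$ is the smallest $d$ such that it is a sum of functions that each depend on at most $d$ observations. We write $d_n$ for the order of $L_n$. Lemma~\ref{lem:order} shows that $N_n=2d_n$. Lemma~\ref{lem:normal} computes $d_n$ for models of normal type, and Lemmas~\ref{lem:exp} and~\ref{lem:all} show that it is large for other models.

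\begin{lemma}\label{lem:order}
For a symmetric measurable $F:\Y^n\to\R$ and $0\le d\le n$, the following are equivalent:
\begin{enumerate}
\item[(i)] $F$ has order at most $d$;
\item[(ii)] $F$ is a U-statistic with a measurable kernel of $d$ arguments;
\item[(iii)] for observations in any given finite subset of $\Y$, $F$ is a polynomial of degree at most $d$ in the counts;
\item[(iv)] for $P$ supported on any given finite subset of $\Y$, $\E_PF$ is a polynomial of degree at most $d$ in the probabilities.
\end{enumerate}
If $F$ has order exactly $d$, the smallest number of observations from which $\Var_PF$ can be estimated without bias, in the sense of \eqref{eq:unbiased}, is $2d$.
\end{lemma}
\noindent\emph{Proof.} Given in Appendix~\ref{app:order}.

\begin{lemma}\label{lem:normal}
Let $M$ be of normal type and $n\ge2$. Then $d_n\le2$, with equality if $J\ge1$. Put $C=(I+n\Lambda)^{-1}(I+(n-1)\Lambda)^{-1}$, $z_i=z(y_i)$, and
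\begin{gather*}
f_i=\log h(y_i)+\tfrac12z_i^\top Cz_i,\qquad
H_{ij}=z_i^\top(2I+n\Lambda)Cz_j+\frac{f_i+f_j}{n-1},\\
G=\sum_{i<j}H_{ij},\qquad G_i=\sum_{j\ne i}H_{ij}.
\end{gather*}
For $n\ge4$, the statistic
\begin{equation}\label{eq:estimator}
\widehat V=G^2-\frac{n(n-1)}{(n-2)(n-3)}\Bigl(G^2-\sum_iG_i^2+\sum_{i<j}H_{ij}^2\Bigr)
\end{equation}
is unbiased for $V_n(P)$ whenever $\E_PH_{12}^2<\infty$.
\end{lemma}
\noindent\emph{Proof.} Given in Appendix~\ref{app:normal}.

\begin{lemma}\label{lem:exp}
Let $M$ satisfy \textup{(E)} and not be of normal type. Then $d_n\ge n-3k$ for every $n\ge3k+2$. If $k=1$, then $d_n\ge n-1$ for every $n\ge3$.
\end{lemma}
\noindent\emph{Proof.} Given in Appendix~\ref{app:exp}.

\begin{lemma}\label{lem:all}
If $M$ satisfies \textup{(B)} and $\sup_nd_n<\infty$, then $M$ is of normal type.
\end{lemma}
\noindent\emph{Proof.} Given in Appendix~\ref{app:all}.

\begin{proposition}[Main result]\label{prop:main}
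Let $M$ be a model as in Section~\ref{sec:setting}.
\begin{enumerate}
\item[(a)] If $M$ is of normal type, then \eqref{eq:estimator} is an unbiased estimator of $\Var(L_n)$ for every $n\ge4$. If $J\ge1$, there is none for $n=2$ or $n=3$.
\item[(b)] Assume \textup{(E)} and fix any $n>6k$. An unbiased estimator of $\Var(L_n)$ exists if and only if $M$ is of normal type. Every other model has $N_n\ge2n-6k$. If $k=1$, the equivalence holds at each $n\ge4$, and every other model has $N_n\ge2n-2$.
\item[(c)] Assume \textup{(B)}. The sequence $N_n$ is bounded if and only if $M$ is of normal type, and it is then bounded by four.
\end{enumerate}
\end{proposition}
\begin{proof}
Lemma~\ref{lem:order} gives $N_n=2d_n$. By Lemma~\ref{lem:normal}, a model of normal type has $N_n\le4$, with equality if $J\ge1$ and $n\ge2$. This proves (a) and the sufficiency in (b) and (c). For any other model satisfying (E), Lemma~\ref{lem:exp} gives $N_n\ge2n-6k>n$ when $n>6k$, and $N_n\ge2n-2>n$ when $k=1$ and $n\ge3$. The necessity in (c) is Lemma~\ref{lem:all}.
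\end{proof}

\begin{remark}
Formula \eqref{eq:estimator} is the usual unbiased variance estimator of a U-statistic \citep[see][]{wang2014}, applied to the kernel $H$. Symmetric unbiased estimators are unique \citep{halmos1946}, so for the model of \citet{sivula2022} it is their estimator in another form. It is then a quartic polynomial in the data, and so remains unbiased for independent observations that merely share their first four moments. To compare two models of normal type, apply \eqref{eq:estimator} to the difference of their kernels.
\end{remark}

\begin{remark}
The negative results do not depend on ties in the data. Suppose that $\Y$ is open and $L_n$ is continuous. The proof of Lemma~\ref{lem:order} finds finitely many atoms on which $V_n$ is a polynomial of degree $2d_n$ in the weights. Replace each atom by a narrow smooth density. The coefficients change arbitrarily little, so the degree does not drop. The lower bounds therefore persist if unbiasedness is required only for smooth, compactly supported densities.
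\end{remark}

\section{Analytic examples}\label{sec:examples}

The examples have three purposes. They apply Proposition~\ref{prop:main} to standard models, settle the existence question for several models outside (E), and show that (E) cannot simply be dropped from part (b). All calculations are exact.

\paragraph{Continuous exponential families.}
In a model of normal type, $\log p(y\mid\theta)-\log p(y'\mid\theta)$ is normal under the prior, jointly in $y$ and $y'$. Under (E), the natural parameter must therefore have a possibly degenerate normal prior. In particular, a coordinate that is bounded on one side must be constant. Consequently there is no unbiased estimator in the following cases.
\begin{enumerate}
\item The normal model with fixed variance and any non-normal prior, or the exponential model with any non-degenerate prior, for $n\ge4$. Here $k=1$.
\item The normal model with any prior that does not fix the variance, or the gamma or beta model with any non-degenerate prior, for $n\ge13$. Here $k=2$.
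\item Normal linear regression with $\ell$ random continuous covariates and any prior that does not fix all slopes, for $n>6(\ell+2)$, even if the variance is fixed.
\end{enumerate}
For the last case, take a standard normal covariate density, and let $T$ list the linear and quadratic monomials in the observation $w\in\R^{\ell+1}$. A quadratic polynomial whose gradient vanishes at $\ell+2$ affinely independent points is constant, so $k\le\ell+2$. The natural parameter includes $-1/(2\sigma^2)$, $\beta_j/\sigma^2$ and $-\frac12-\beta_j^2/(2\sigma^2)$. These are all normal only if $\sigma$ and $\beta_j$ are constant.

\paragraph{Count data.}
Let $p(y\mid\theta)=h(y)e^{\theta y-\psi(\theta)}$ on $\{0,1,\dots\}$, with $\log h(y)=o(y^2)$. Examples are the Poisson model and the negative binomial model with fixed shape. \emph{For every non-degenerate prior and every $n\ge3$, we have $N_n\ge2n-2$.}

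To see this, put $K_j(s)=\log\int e^{\theta s-j\psi(\theta)}\pi(\dd\theta)$ and suppose that $d_n\le n-2$. Taking a forward difference $\Delta$ at zero in each of $y_1,\dots,y_{n-1}$ in \eqref{eq:loo} gives
\[
n\Delta^{n-1}K_n(y_n)=\Delta^{n-1}K_{n-1}(0).
\]
So $K_n$ agrees with a polynomial on the nonnegative integers. It is convex, and $m_n(y,\dots,y)\le1$ gives $K_n(ny)\le-n\log h(y)=o(y^2)$. The polynomial is therefore affine. Then $2K_n(1)=K_n(0)+K_n(2)$ is a case of equality in the Cauchy--Schwarz inequality, which forces a degenerate prior.

\paragraph{Binary regression.}
Consider logistic or probit regression with at least two real-valued random covariates and any prior with a positive density. \emph{Again $N_n\ge2n-2$ for every $n\ge3$.}

Take $a$ successes at the covariate vector $te_1$ and $n-a$ successes at $te_2$, where $e_1,e_2$ are coordinate vectors. As $t\to\infty$, the two likelihoods tend almost surely to the indicators of $\{\beta_1>0\}$ and $\{\beta_2>0\}$. By dominated convergence, the score $L_n$ of the responses tends to $\log\pi(\beta_1>0\mid\beta_2>0)<0$ for $a=1$, and to zero for $a\notin\{1,n-1\}$. The limit is nonzero and has $n-1$ zeros, so it is not a limit of polynomials in $a$ of degree at most $n-2$. Lemma~\ref{lem:order} gives the claim.

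\paragraph{Heavy-tailed models.}
A posterior that remains bimodal is another obstruction.

\begin{lemma}\label{lem:tie}
Assume \textup{(B)}. Suppose that, given $j$ copies of $x_0$ and $j$ copies of $x_1$, the posterior law of $(p(x_0\mid\theta),p(x_1\mid\theta))$ converges weakly as $j\to\infty$ to a law supported on exactly two points $(\alpha_0,\alpha_1)$ and $(\beta_0,\beta_1)$, with $\alpha_0\alpha_1=\beta_0\beta_1>0$. Then $N_n/n\to2$.
\end{lemma}
\noindent\emph{Proof.} Given in Appendix~\ref{app:tie}.
\medskip

For the Student-$t$ location model with $\eta$ degrees of freedom, take $x_1=-x_0=c$ with $c^2>\eta$. The likelihood of this pair is proportional to a negative power of
\[
\bigl(\eta+(c-\theta)^2\bigr)\bigl(\eta+(c+\theta)^2\bigr)=(\theta^2+\eta-c^2)^2+4\eta c^2.
\]
It has two symmetric maxima, at $\theta=\pm\sqrt{c^2-\eta}$. Lemma~\ref{lem:tie} thus applies to every prior with a continuous positive density, and no unbiased estimator exists once $n$ is large enough.

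\paragraph{Bernoulli data.}
Let $K_j(a)$ be the log marginal likelihood of a sequence with $a$ successes in $j$ trials. Then $L_n(a)=nK_n(a)-aK_{n-1}(a-1)-(n-a)K_{n-1}(a)$, and the product rule for differences gives
\begin{equation}\label{eq:bern}
\Delta^jL_n(0)=n\Delta^jK_n(0)-(n-j)\Delta^jK_{n-1}(0),\qquad 1\le j\le n.
\end{equation}
Terms with coefficient zero are omitted.

\emph{For a beta prior, $N_n\ge2n-2$ for every $n\ge3$.} By symmetry, let its parameters satisfy $\alpha\le\beta$. Let $j$ be the even member of $\{n-1,n\}$, and let $u$ be the $j$th forward difference of the log-gamma function, which is positive and decreasing. The right side of \eqref{eq:bern} is $nu(\alpha)+nu(\beta)$ if $j=n$, and $(n-1)u(\alpha)+nu(\beta+1)-u(\beta)$ if $j=n-1$. Both are positive, so $d_n\ge n-1$.

In contrast, \emph{for each given $n\ge4$, some non-degenerate prior has $N_n\le4$.} Let $\xi$ take values in the $n+1$ Gauss--Hermite nodes of $\N(0,1)$. The quadrature weights are positive and the Vandermonde matrix is invertible. Hence, for $\kappa=(\kappa_3,\dots,\kappa_n)$ near zero, there are positive weights, smooth in $\kappa$, that give $\xi$ the cumulants $0,1,\kappa_3,\dots,\kappa_n$. Let the log odds of success be $\varepsilon\xi$. For $l\in\{n-1,n\}$ we have $K_l(a)=c_l(\varepsilon a)$, where $c_l(x)=\log\E[e^{x\xi}(1+e^{\varepsilon\xi})^{-l}]$, and
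\[
\varepsilon^{-j}\Delta^jK_l(0)=\int_{[0,1]^j}c_l^{(j)}\bigl(\varepsilon(t_1+\dots+t_j)\bigr)\,\dd t.
\]
This is smooth in $(\varepsilon,\kappa)$ and equals $\kappa_j$ at $\varepsilon=0$. By \eqref{eq:bern}, $\varepsilon^{-j}\Delta^jL_n(0)$ equals $j\kappa_j$ there. For small $\varepsilon\ne0$, the implicit function theorem gives a $\kappa$ with $\Delta^jL_n(0)=0$ for $j=3,\dots,n$. Then $L_n$ is quadratic on $\{0,\dots,n\}$, so $d_n\le2$.

This model is not of normal type, because no non-constant function of a binary observation is normal. So the equivalence in part (b) fails for Bernoulli data, and the condition in part (c) cannot be checked at a single $n$.

\section{Discussion}\label{sec:discussion}

The estimator of \citet{sivula2022} exists because, in their model, the LOO-CV score contains only pairwise interactions between observations. We have shown that this property is rigid. Under (E), the score either is pairwise or contains interactions among all but at most $3k$ observations. Under (B), a bound on the interaction order that is uniform in $n$ already forces normality. Hence the method of writing the variance in terms of products of a bounded number of moments, and estimating each product, works exactly for models of normal type and for no other model with a positive bounded likelihood.

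These results concern exact unbiasedness under possible misspecification. They do not say that the bias must be large, and they leave room for the approximate estimators that \citet{sivula2022} also suggest. They do not cover fixed designs, where the observations are not identically distributed.

Two questions remain open. Part (b) of Proposition~\ref{prop:main} does not decide the sample sizes $n\le6k$ when $k\ge2$. Also, under (B) alone, we have not determined whether the existence of an unbiased estimator at every $n\ge4$ forces normal type. Part (c) uses the stronger hypothesis that $N_n$ is bounded.

\appendix
\section{Proofs of the lemmas}

Normal laws may be degenerate throughout. We use two published results.
\begin{itemize}
\item If the moment generating function of a real random variable is the exponential of a polynomial near zero, then the variable is normal \citep{marcinkiewicz1939}.
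\item If the Laplace transform of a positive measure on $\R$ converges on an interval with nonempty interior, then it cannot be continued analytically through a finite endpoint of its interval of convergence. This is Theorem~5b in Chapter~II of \citet{widder1941}, applied to each half-line.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:order}}\label{app:order}

We first prove the equivalences, and then find the degree of the variance.

\begin{proof}
Averaging a representation as in (i) over permutations gives (ii). If the counts are $\nu_j$, the number of $d$-subsets containing $a_j$ copies of the $j$th value, for all $j$, is $\prod_j\binom{\nu_j}{a_j}$. So (ii) implies (iii). A monomial of degree at most $d$ in the counts is a sum of functions of at most $d$ observations, so (iii) implies (iv).

Assume (iv) and fix a finite set. Since the probabilities sum to one, $\E_PF$ can be written as a homogeneous polynomial of degree $d$. It is thus the expectation of a U-statistic with a kernel of $d$ arguments. A symmetric function is determined by its expectations: its values, multiplied by multinomial coefficients, are the coefficients of the expectation as a homogeneous polynomial of degree $n$. Hence $F$ equals this U-statistic on the finite set. Now fix $y^*\in\Y$, and let $R_i$ replace the $i$th argument by $y^*$. Then
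\[
F=\sum_{I\subseteq\{1,\dots,n\}}\ \prod_{i\in I}(1-R_i)\prod_{i\notin I}R_i\,F.
\]
The term indexed by $I$ is measurable and depends only on $(y_i)_{i\in I}$. Each of its values involves only finitely many points of $\Y$, so it vanishes if $|I|>d$. This proves (i).

Let the order be exactly $d$. The case $d=0$ is trivial, so let $d\ge1$, and let $\varphi$ be the symmetric kernel in (ii). Counting pairs of $d$-subsets by the size of their overlap gives
\[
\Var_PF=\sum_{c=1}^d\frac{\binom dc\binom{n-d}{d-c}}{\binom nd}\,(\gamma_c-\gamma_0),\qquad
\gamma_c=\E_P\bigl[\varphi(y_1,\dots,y_d)\varphi(y_{d-c+1},\dots,y_{2d-c})\bigr].
\]
So $2d$ observations suffice. By (iv), there is a finite support on which $\E_PF$ has degree exactly $d$, after one probability is eliminated. There $\gamma_0=(\E_PF)^2$ has degree $2d$ and a nonzero total coefficient, while each $\gamma_c$ with $c\ge1$ has degree at most $2d-1$. The variance thus has degree $2d$. The expectation of a function of $N$ observations has degree at most $N$, so $N\ge2d$ is necessary.
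\end{proof}

\subsection{Proof of Lemma~\ref{lem:normal}}\label{app:normal}

We show that $L_n$ and $G$ differ by a constant, and estimate the variance of $G$.

\begin{proof}
Put $A_j=(I+j\Lambda)^{-1}$ and $S=\sum_iz_i$. A Gaussian integral gives $\log m_n=\sum_i\log h(y_i)+\frac12S^\top A_nS$ up to a constant. Hence, up to a constant,
\[
L_n=\sum_i\bigl(\log h(y_i)-\tfrac12z_i^\top A_{n-1}z_i\bigr)+\tfrac12S^\top\bigl(nA_n-(n-2)A_{n-1}\bigr)S.
\]
We have $nA_n-(n-2)A_{n-1}=(2I+n\Lambda)C$ and $nA_n-(n-1)A_{n-1}=C$. So the right side equals $G$, and $d_n\le2$. If $J\ge1$, the statistic $z$ takes two different values $z',z''$. The corresponding mixed difference of $L_n$ in two observations is $(z'-z'')^\top(2I+n\Lambda)C(z'-z'')>0$, so $d_n=2$.

The bracket in \eqref{eq:estimator} is the sum of $H_{ij}H_{i'j'}$ over all ordered pairs of disjoint sets $\{i,j\}$, $\{i',j'\}$. Its expectation is $\binom n2\binom{n-2}2(\E H_{12})^2$. Therefore $\E\widehat V=\E G^2-\binom n2^2(\E H_{12})^2=\Var G$.
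\end{proof}

\subsection{Proof of Lemma~\ref{lem:exp}}\label{app:exp}

We assume that $d_n$ is smaller than claimed for one $n$, and deduce normal type. An \emph{exponential polynomial} is a finite sum $\sum_\omega P_\omega(s)e^{\omega\cdot s}$ with distinct frequencies $\omega\in\mathbb C^q$ and polynomial coefficients $P_\omega$. Such a representation is unique. The dot product is bilinear.

\begin{proof}
For $j\in\{n-1,n\}$, put $\mu_j=e^{-j\psi}\pi$ and $K_j(s)=\log\int e^{\theta\cdot s}\mu_j(\dd\theta)$. The function $K_j$ is convex, finite at every sum of $j$ values of $T$, and analytic on the interior $\Omega_j$ of $\{K_j<\infty\}$. With $S=\sum_iT(y_i)$, define
\begin{equation}\label{eq:F}
F=L_n-\sum_i\log h(y_i)=nK_n(S)-\sum_iK_{n-1}\bigl(S-T(y_i)\bigr).
\end{equation}
Let $r=n-3k\ge2$ and suppose that $d_n<r$. Then $F$ has order less than $r$, so its mixed differences in any $r$ observations vanish.

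\medskip\noindent\emph{Step 1: a functional equation.}
Choose $x^0\in\Y^k$ at which $\Gamma$ has rank $q$, and put $u^0=\Gamma(x^0)$. Fix $y_1,\dots,y_r$, and let $v_i$ be a directional derivative of $T$ at $y_i$. Put $s_0=\sum_{i\le r}T(y_i)$, $D=\partial_{v_1}\cdots\partial_{v_r}$, and
\[
A(s)=nDK_n(s_0+s),\qquad B(s)=DK_{n-1}(s_0+s),\qquad
\Phi_s(x)=\sum_{j=1}^kB\bigl(s-T(x_j)\bigr).
\]
Divide the remaining $3k$ observations into three blocks $x,x',x''$, each close to $x^0$. Every argument of $K_n$ or $K_{n-1}$ in \eqref{eq:F} contains a complete block. Since $\Gamma$ is an open map near $x^0$, these arguments lie in $\Omega_n$ or $\Omega_{n-1}$, respectively. We may therefore differentiate \eqref{eq:F} once in each of $y_1,\dots,y_r$. The result is zero, and the terms that omit one of these observations drop out. This leaves
\begin{equation}\label{eq:three}
\Phi_s(x)+\Phi_s(x')+\Phi_s(x'')=A(s)\quad\text{whenever}\quad\Gamma(x)+\Gamma(x')+\Gamma(x'')=s.
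\end{equation}

Let $\sigma$ be a continuously differentiable local right inverse of $\Gamma$ with $\sigma(u^0)=x^0$, and put $g_s=\Phi_s\circ\sigma$. For $s$ near $3u^0$ and $u,u'$ in a small ball about $u^0$,
\[
g_s(u)+g_s(u')+g_s(s-u-u')=A(s).
\]
Differentiating in $u$ and in $u'$ gives $\nabla g_s(u)=\nabla g_s(s-u-u')=\nabla g_s(u')$. Thus $g_s(u)=a(s)+\lambda(s)\cdot u$ on the ball. By \eqref{eq:three}, $\Phi_s(x)$ depends on $x$ only through $\Gamma(x)$. Together with the choice $u=u'=s/3$, this gives
\begin{equation}\label{eq:affine}
\sum_{j=1}^kB\bigl(s-T(x_j)\bigr)=a(s)+\lambda(s)\cdot\Gamma(x),\qquad A(s)=3a(s)+\lambda(s)\cdot s,
\end{equation}
for $s$ near $3u^0$ and $x$ in a product neighbourhood $\mathcal N_1\times\dots\times\mathcal N_k$ of $x^0$. Evaluate the first identity at $q+1$ points $x$ with affinely independent values $\Gamma(x)$. This shows that $a$ and the coordinates of $\lambda$ are finite linear combinations of translates of $B$.

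\medskip\noindent\emph{Step 2: $K_{n-1}$ and $K_n$ are exponential polynomials.}
Put $t_j=T(x_j^0)$. Let $O_\varepsilon$ be the open convex set of points whose closed $\varepsilon$-ball lies in $\Omega_{n-1}-s_0$. Choose $\varepsilon>0$ such that $3u^0-t_j\in O_{k\varepsilon}$ for all $j$. Shrink $\mathcal N_j$ so that $E_j=T(\mathcal N_j)-t_j$ lies in the $\varepsilon$-ball about zero. Varying only $x_j$ in \eqref{eq:affine} gives
\[
B(s-e)-B(s)=\lambda(s+t_j)\cdot e\qquad\text{for }e\in E_j\text{ and }s\text{ near }3u^0-t_j.
\]
Choose a basis $(e_{jl})_l$ of the span of $E_j$ from $E_j$. If $e=\sum_lc_le_{jl}\in E_j$, then
\[
B(s-e)-B(s)=\sum_lc_l\bigl(B(s-e_{jl})-B(s)\bigr)
\]
on an open set, and hence on all of $O_\varepsilon$ by analyticity. Apply this for $j=1,\dots,k$ in turn. It shows that the functions $B(\cdot-e)$ on $O_{k\varepsilon}$, for $e\in E_1+\dots+E_k$, lie in one finite-dimensional space.

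The set $E_1+\dots+E_k$ is a neighbourhood of zero, and a finite-dimensional function space is closed under pointwise limits. So the space contains all partial derivatives of $B$. In each coordinate, $B$ then satisfies a nontrivial linear differential equation with constant coefficients. On a small box it lies in the tensor product of the solution spaces, so it is an exponential polynomial there, and by analyticity on its whole domain. Consequently $a$, $\lambda$ and $A$ are exponential polynomials, and \eqref{eq:affine} holds for their extensions to all $s$.

The directional derivatives of $T$ span $\R^q$. Hence all $r$th partial derivatives of $K_{n-1}$ and $K_n$ are exponential polynomials. The derivatives of all orders of $K_j$ thus span a finite-dimensional space, and $K_j$ is itself an exponential polynomial on $\Omega_j$. In particular, $e^{K_j}$ has an entire extension. Applying the quoted result on Laplace transforms along lines through a point of $\Omega_j$ gives $\Omega_j=\R^q$. So $\mu_j$ is finite, and its Laplace transform equals $e^{K_j}$ on $\mathbb C^q$. Write
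\[
K_{n-1}(s)=\sum_\omega P_\omega(s)e^{\omega\cdot s},\qquad K_n(s)=\sum_\omega Q_\omega(s)e^{\omega\cdot s}.
\]

\medskip\noindent\emph{Step 3: for $\omega\ne0$, either $P_\omega=Q_\omega=0$, or both are nonzero and $\deg Q_\omega=\deg P_\omega+1$.}
Choose a directional derivative $v$ of $T$ with $\omega\cdot v\ne0$, and take $D=\partial_v^r$ in Step~1. The coefficients of $e^{\omega\cdot s}$ in $B$ and $A$ then have the same degrees as $P_\omega$ and $Q_\omega$, and vanish only if these do. If $P_\omega=0$, the frequency is absent from $a$ and $\lambda$, hence from $A$, and so $Q_\omega=0$.

Otherwise, let $\ell=\deg P_\omega$. The coefficients of $e^{\omega\cdot s}$ in $B$, $a$ and $\lambda$ have degree at most $\ell$. Denote their homogeneous parts of degree $\ell$ by $B^*\ne0$, $a^*$ and $\lambda^*$. By \eqref{eq:affine},
\[
B^*(s)\sum_{j=1}^ke^{-\omega\cdot T(x_j)}=a^*(s)+\lambda^*(s)\cdot\Gamma(x).
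\]
Evaluating at a point with $B^*(s)\ne0$ gives $\sum_je^{-\omega\cdot T(x_j)}=\alpha+\beta\cdot\Gamma(x)$ for constants $\alpha$ and $\beta$. Since $\Gamma(x)$ ranges over a set with interior, $\lambda^*=B^*\beta$. If $\beta=0$, each $e^{-\omega\cdot T(x_j)}$ is constant on $\mathcal N_j$. Their product $e^{-\omega\cdot\Gamma(x)}$ is then constant, which contradicts $\omega\ne0$. So $\beta\ne0$. By the second identity in \eqref{eq:affine}, the coefficient of $e^{\omega\cdot s}$ in $A$ has leading part $B^*(s)\,\beta\cdot s$, of degree $\ell+1$.

\medskip\noindent\emph{Step 4: $\mu_{n-1}$ and $\mu_n$ are multiples of normal laws.}
Restrict the integral defining $e^{\psi(\theta)}$ to a set on which $T$ is bounded and $h$ has a finite positive integral. Jensen's inequality gives $\psi(\theta)\ge\theta\cdot\bar t-c$ for some $\bar t$ and $c$. Since $\mu_n=e^{-\psi}\mu_{n-1}$ and $K_n$ is convex, there is a constant $c'$ with
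\begin{equation}\label{eq:growth}
-c'(1+|s|)\le K_n(\bar t+s)\le c+K_{n-1}(s),\qquad s\in\R^q.
\end{equation}
Suppose that some frequency has a nonzero real part. By avoiding finitely many proper algebraic sets, we can choose $w\in\R^q$ such that $\gamma=\max_\omega\re(\omega\cdot w)>0$, the numbers $\omega\cdot w$ are distinct, and the leading part of every nonzero $Q_\omega$ is nonzero at $w$. Let $\ell$ be the largest degree of $P_\omega$ among the frequencies attaining $\gamma$. By Step~3, as $t\to\infty$,
\[
K_{n-1}(tw)=O(t^\ell e^{\gamma t}),\qquad K_n(\bar t+tw)=t^{\ell+1}e^{\gamma t}\bigl(\tau(t)+o(1)\bigr),
\]
where $\tau$ is a nontrivial linear combination of functions $e^{ibt}$ with distinct real $b$. Now \eqref{eq:growth} forces $\tau(t)\to0$. This is impossible, because the long-run mean of $|\tau|^2$ is positive.

All frequencies are therefore purely imaginary, and $K_{n-1}$ and $K_n$ grow at most polynomially on $\R^q$. For real $w$ and complex $\zeta$, positivity of $\mu_j$ gives $\re K_j(\zeta w)\le K_j((\re\zeta)w)$. By the Borel--Carath\'eodory inequality, an entire function whose real part is bounded above by a polynomial in $|\zeta|$ is a polynomial. So $K_j(\zeta w)$ is a polynomial in $\zeta$. By Marcinkiewicz's theorem, $w\cdot\theta$ is normal under the normalised $\mu_j$, for every $w$.

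\medskip\noindent\emph{Step 5: identification of the model.}
Both $\mu_{n-1}$ and $\mu_n$ are equivalent to $\pi$, so they have the same affine support. On it, $\psi=\log(\dd\mu_{n-1}/\dd\mu_n)$ is a polynomial of degree at most two almost everywhere, and hence everywhere by convexity. The probability measure $\pi=e^{n\psi}\mu_n$ is thus normal. Write $\theta=\theta_0+U\xi$, with $U$ injective and $\xi\sim\N(0,I_J)$, and write $\psi(\theta)=\psi(\theta_0)+b\cdot\xi+\frac12\xi^\top\Lambda\xi$. Then \eqref{eq:normal} holds with $z=U^\top T-b$ and with $p(y\mid\theta_0)$ in the role of $h$. The matrix $\Lambda$ is the covariance of $U^\top T$ under $p(\cdot\mid\theta_0)$. It is positive definite, since $T$ is continuous and not confined to a hyperplane. This proves the first assertion.

\medskip\noindent\emph{Step 6: the case $k=1$.}
Here $T(\Y)$ contains an open ball $\mathcal U$. Suppose that $n\ge3$ and $d_n<n-1$. Regard \eqref{eq:F} as a function of the values $T(y_i)\in\mathcal U$, and differentiate once in each of the first $n-1$ of them. For every partial derivative $D$ of order $n-1$,
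\[
nDK_n(s+t)=DK_{n-1}(s),\qquad s\in(n-1)\mathcal U,\quad t\in\mathcal U.
\]
Varying $t$ shows that $DK_n$ is constant on an open set, and hence on $\Omega_n$. Then $DK_{n-1}$ is constant as well. Thus $K_{n-1}$ and $K_n$ are polynomials, and their domains are $\R^q$ as in Step~2. Marcinkiewicz's theorem and Step~5 again give normal type.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:all}}\label{app:all}

We show that bounded order makes the log likelihood ratios jointly normal, and that they then span a finite-dimensional space.

\begin{proof}
Let $d\ge1$ bound all $d_n$. By \eqref{eq:loo} and induction, $\log m_n$ has order at most $d$ for every $n$. Fix $x_0\in\Y$, and consider the random variables
\[
X(y)=\log p(y\mid\theta)-\log p(x_0\mid\theta),\qquad y\in\Y.
\]
Let $\pi_y$ be the posterior given the single observation $y$. It is equivalent to $\pi$.

\medskip\noindent\emph{Step 1: $X$ is a Gaussian process under $\pi$ and under every $\pi_y$.}
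Fix further distinct points $x_1,\dots,x_l$. By (B), there are constants $c_j$ with $W_j=c_j-\log p(x_j\mid\theta)\ge0$. Put $\phi(s)=\E_\pi e^{-s\cdot W}$ for $s\in[0,\infty)^{l+1}$. At an integer point $s$, $\log\phi(s)$ is the log marginal likelihood of data with counts $s$, up to a linear function of $s$. By Lemma~\ref{lem:order}, it is a polynomial of degree at most $d$ on the integer points with any given total.

Let $v$ be an integer vector with coordinate sum zero, and let $v_+$ and $v_-$ be its positive and negative parts. Put $r=d+1$ and $v^{(j)}=jv_++(r-j)v_-$ for $0\le j\le r$. The points $s+tv^{(j)}$ are nonnegative, equally spaced, and have the same total. The $r$th difference of $\log\phi$ along them vanishes, which gives
\begin{equation}\label{eq:product}
\prod_{j\text{ even}}\phi\bigl(s+tv^{(j)}\bigr)^{\binom rj}=\prod_{j\text{ odd}}\phi\bigl(s+tv^{(j)}\bigr)^{\binom rj}
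\end{equation}
for all nonnegative integer $(s,t)$.

As a function of $(s,t)$, each $\phi(s+tv^{(j)})$ is the Laplace transform of the nonnegative random vector $(W,v^{(j)}\cdot W)$. Each side of \eqref{eq:product} is thus the Laplace transform of a sum of independent nonnegative vectors. The law of a nonnegative vector $Z$ is determined by its transform at the nonnegative integer points, because these values are the moments of the bounded vector $(e^{-Z_i})_i$. So \eqref{eq:product} holds for all nonnegative \emph{real} $(s,t)$.

Take logarithms, divide by $t^r$ and let $t\downarrow0$. This gives $\partial_v^r\log\phi=0$ on the open orthant. By Marcinkiewicz's theorem, $v\cdot W$ is normal under the probability measure proportional to $e^{-s\cdot W}\pi$, for every $s$ in the open orthant. Weak limits of normal laws are normal. By scaling and taking limits, the conclusion extends to all real $v$ with sum zero and to $s$ on the boundary. Taking $s=0$ and the coordinate vectors proves the claim.

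\medskip\noindent\emph{Step 2: finite dimension.}
Let $\mathcal H\subset L^2(\pi)$ be the linear span of the centred variables $X(y)-\E_\pi X(y)$, and let $\xi=(\xi_1,\dots,\xi_J)$ be orthonormal in $\mathcal H$. Then $\xi\sim\N(0,I)$ under $\pi$. The measure $\pi_y$ is the exponential tilt of $\pi_{x_0}$ by $X(y)$. Hence, under $\pi_y$,
\[
\xi\sim\N(b(y),\Sigma),\qquad b(y)=b(x_0)+\Cov_{\pi_{x_0}}(\xi,X(y)),
\]
where $\Sigma$ is positive definite and does not depend on $y$. Put $\Lambda=\Sigma^{-1}-I$. The logarithm of the ratio of the posterior and prior densities of $\xi$ is
\begin{equation}\label{eq:ratio}
\xi^\top\Sigma^{-1}b(y)-\tfrac12\xi^\top\Lambda\xi-\tfrac12b(y)^\top\Sigma^{-1}b(y)-\tfrac12\log\det\Sigma.
\end{equation}
It is at most $c(y)=\log\|p(y\mid\cdot)/m_1(y)\|_{L^\infty(\pi)}$. The function $c$ is measurable, finite by (B), and does not depend on the choice of $\xi$.

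Boundedness of \eqref{eq:ratio} implies that $\Lambda$ is positive semidefinite. If $\Lambda w=0$, then $\Sigma^{-1}w=w$, and boundedness also gives $w\cdot b(y)=0$ for every $y$. Under $\pi_{x_0}$, the variable $w\cdot\xi$ is then uncorrelated with every $X(y)$, and so with itself. Hence $w=0$. It follows that $\Lambda$ and $I-\Sigma$ are positive definite. Maximising \eqref{eq:ratio} over $\xi$, and using $\det\Sigma\le1$, we obtain
\begin{equation}\label{eq:chi}
b(y)^\top(I-\Sigma)^{-1}b(y)\le2c(y).
\end{equation}
Now draw $y$ from the density $m_1$. The average of the posteriors is the prior, so comparing characteristic functions gives $b(y)\sim\N(0,I-\Sigma)$. The left side of \eqref{eq:chi} therefore has the $\chi^2_J$ distribution, while the right side is a fixed finite random variable. This bounds $J$, and so $\mathcal H$ is finite-dimensional.

\medskip\noindent\emph{Step 3: identification of the model.}
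Take $\xi$ to be an orthonormal basis of $\mathcal H$. For each $y$, we have $X(y)=\E_\pi X(y)+\xi\cdot\E_\pi[\xi X(y)]$ almost surely. By Fubini's theorem, $1/p(x_0\mid\theta)=\int e^{X(y)}\dd y$ is almost surely a function of $\xi$. So is $p(y\mid\theta)=p(x_0\mid\theta)e^{X(y)}$. Hence $\log(p(y\mid\theta)/m_1(y))$ equals \eqref{eq:ratio} almost surely. This is \eqref{eq:normal} with $z(y)=\Sigma^{-1}b(y)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tie}}\label{app:tie}

The score has a narrow dip where the two posterior modes balance. We show that a function of order at most $\delta n$, with $\delta<1$, cannot reproduce it.

\begin{proof}
Write $p_j=p(x_j\mid\theta)$ and $\kappa=\alpha_0\alpha_1$. Let $f_n(a)=L_n/n-\frac12\log\kappa$, evaluated at data with $a$ copies of $x_1$ and $n-a$ copies of $x_0$.

First, $f_n$ is uniformly bounded. Let $K(\nu)$ be the log marginal likelihood at counts $\nu=(\nu_0,\nu_1)$. Since $p_0$ and $p_1$ are positive and bounded, $|K(\nu)|\le c(\nu_0+\nu_1)$ for some $c$. For $\nu_0+\nu_1=n$ and $\nu_j\ge1$, convexity of $K$ gives
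\[
-2cn\le K(\nu)-K(\nu-\nu_je_j)\le\nu_j\bigl(K(\nu)-K(\nu-e_j)\bigr)\le\nu_j\log\sup_\theta p_j.
\]
The score $L_n$ is the sum over $j$ of the third expression, so $|f_n|\le c'$ for some $c'$.

Next, fix $u=\nu_1-\nu_0$ and let $n\to\infty$. Reweighting by the bounded function $p_1^u$ if $u\ge0$, or $p_0^{-u}$ if $u<0$, shows that the posterior law of $(p_0,p_1)$ converges to a law on the same two points. The weight $w_u$ of the first point has odds proportional to $\rho^u$, where $\rho=\alpha_1/\beta_1=\beta_0/\alpha_0\ne1$. Write $\E_u$ for expectation under this law. The two leave-one-out predictive densities tend to $\E_{u+1}p_0=1/\E_up_0^{-1}$ and $\E_{u-1}p_1=1/\E_up_1^{-1}$. Hence
\[
f_n\Bigl(\frac{n+u}2\Bigr)\to-\tfrac12\log\bigl(\kappa\,\E_up_0^{-1}\,\E_up_1^{-1}\bigr)
=-\tfrac12\log\Bigl(1+w_u(1-w_u)\frac{(\rho-1)^2}\rho\Bigr).
\]
Along $n$ of a fixed parity, $f_n(\lfloor n/2\rfloor+j)$ thus tends to a limit $g_j<0$, and $g_j$ decays exponentially in $|j|$.

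Suppose that $d_n\le\delta n$ along a subsequence of fixed parity, with $\delta<1$. Let the observations be independent and uniform on $\{x_0,x_1\}$, coded by signs $\epsilon_l=\pm1$, so that $a=\sum_l(1+\epsilon_l)/2$. The products of distinct signs are orthonormal, and $f_n$ is a linear combination of those with at most $d_n$ factors. Moreover,
\[
e^{i\omega a}=e^{i\omega n/2}\prod_{l=1}^n\bigl(\cos(\omega/2)+i\epsilon_l\sin(\omega/2)\bigr).
\]
The Cauchy--Schwarz inequality therefore gives
\[
\bigl|\E[f_n(a)e^{i\omega a}]\bigr|\le c'\Pr\bigl(\operatorname{Bin}(n,\sin^2(\omega/2))\le\delta n\bigr)^{1/2}.
\]
This is exponentially small in $n$, uniformly on a closed arc $\mathcal I$ of positive length on which $\sin^2(\omega/2)>\delta$.

Let $\varphi$ be smooth and supported in $\mathcal I$, and put $\widehat\varphi_j=\int\varphi(\omega)e^{i\omega j}\dd\omega$. This sequence is summable. Integrating against $\varphi(\omega)e^{-i\omega\lfloor n/2\rfloor}$ gives
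\[
\sum_j\sqrt n\,\Pr\bigl(a=\lfloor n/2\rfloor+j\bigr)\,f_n\bigl(\lfloor n/2\rfloor+j\bigr)\,\widehat\varphi_j\to0.
\]
The factors $\sqrt n\Pr(a=\lfloor n/2\rfloor+j)$ are uniformly bounded and tend to a positive constant that does not depend on $j$. By dominated convergence, $\sum_jg_j\widehat\varphi_j=0$ for every such $\varphi$. The analytic function $\sum_jg_je^{i\omega j}$ therefore vanishes on $\mathcal I$, and hence everywhere. This contradicts $g_j<0$. So $d_n/n\to1$, and Lemma~\ref{lem:order} gives $N_n/n\to2$.
\end{proof}

\end{document}
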